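# The Price of Factorization: An Exact Threshold for Dual Masks in Robust Gromov-Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structurally Robust Gromov-Wasserstein (SRGW) distance replaces a four-way mask on pairs of edges by two masks on the transport plan. We ask how much edge-level filtering survives this factorization. For inner-product matrices of point clouds in $\mathbb R^d$ and two masks of budget $\epsilon<1/2$, the answer is an edge budget of exactly $\epsilon^2/d$. Up to this budget, the SRGW cost is at most $3+2\sqrt2$ times that of the best four-way mask. Beyond it, the ratio is unbounded. If the total budget $2\epsilon$ may be split freely between the masks, the threshold is the same and the factor improves to one. The upper bounds hold for arbitrary low-rank structure matrices, with no incoherence or boundedness assumption. Their main ingredient is a trimmed form of John's theorem: in an $r$-dimensional space of functions, one removal of mass $r\theta$ does at least as well as the best removal of mass $\theta$ chosen separately for each function.

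## 1. Introduction

The Gromov-Wasserstein (GW) problem compares two weighted point sets through their internal relations (Mémoli, 2011). Let $C\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{m\times m}$ be structure matrices, and let $\Pi(\mu,\nu)$ be the set of couplings of the probability vectors $\mu,\nu$. For candidate matches $p=(i,k)$ and $q=(j,l)$, put $\Delta_{pq}=C_{ij}-D_{kl}$. Then

$$\mathrm{GW}=\min_{T\in\Pi(\mu,\nu)}\sum_{p,q}\Delta_{pq}^2T_pT_q .$$

A few large entries of $\Delta$ can dominate this sum. The direct remedy is to mask individual interactions $(p,q)$, which takes $n^2m^2$ variables. Cheng et al. (2026) instead mask the two factors $T_p$ and $T_q$. They show that this cancels a set of bad interactions whenever the set has a cover that fits the budgets (their Proposition C.8). This leaves a basic question:

> *When are two factorized masks as good as the four-way mask that they replace?*

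### Our Contributions

We show that the rank of $\Delta$ governs the answer, and we locate the transition exactly. The closest earlier result is a structural lemma of Musco, Musco and Woodruff (2021, Appendix A.2). If $\Delta$ has rank $r$ and the four-way mask has mass $\eta$, their lemma and Markov's inequality give dual masks of budget $\epsilon$ whose cost is larger by a factor of at most $(1-r\eta/\epsilon^2)^{-1}$. This factor exceeds one and diverges at $\eta=\epsilon^2/r$. Two obstacles separate it from the truth.

- ***Challenge I: Losing nothing.*** We prove that the factor is still at most one at $\eta=\epsilon^2/r$. This requires crediting the masks for all the cost they remove, in every direction at once.
- ***Challenge II: Sharing the rank.*** For even $r$, the true threshold is $2\epsilon^2/r$. To reach it with prescribed budgets, each mask handles half of the rank, and the split must be stable independently of $r$.

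We meet the first challenge by continuously peeling John ellipsoids, and the second by determinantal sampling of pivot rows. Matching lower bounds hold even when the transport plan is re-optimized. We also show that the second mask asymptotically doubles the threshold for inner products, and that the threshold is zero for unsquared Euclidean distances.

## 2. Our Formulation: Edge-Masked Gromov-Wasserstein

We compare three costs, each minimized over $T\in\Pi(\mu,\nu)$ and over its masks.

- **Dual masks** (Cheng et al., 2026). With $0\le\alpha,\beta\le T$, $\|\alpha\|_1\le\epsilon_1$ and $\|\beta\|_1\le\epsilon_2$,
$$\mathrm{SRGW}_{\epsilon_1,\epsilon_2}=\min\sum_{p,q}\Delta_{pq}^2(T_p-\alpha_p)(T_q-\beta_q).$$
- **Single mask.** Imposing $\alpha=\beta$ with budget $\epsilon$ gives the partial GW cost $\mathrm{PGW}_\epsilon$ (Chapel et al., 2020).
- **Edge mask.** With $\omega_{pq}\in[0,1]$ and $\sum_{p,q}\omega_{pq}T_pT_q\le\eta$,
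$$\mathrm{EGW}_\eta=\min\sum_{p,q}\Delta_{pq}^2(1-\omega_{pq})T_pT_q .$$

Dual masks are special edge masks, so $\mathrm{EGW}_{\epsilon_1+\epsilon_2}\le\mathrm{SRGW}_{\epsilon_1,\epsilon_2}$. We study the converse. The *threshold* of a class of inputs is the supremum of those $\eta$ for which $\mathrm{SRGW}_{\epsilon,\epsilon}\le K\,\mathrm{EGW}_\eta$ holds throughout the class with one finite $K$. The single-mask threshold is defined likewise.

For clouds $(x_i)$ and $(y_k)$ in $\mathbb R^d$, inner-product matrices give $\operatorname{rank}\Delta\le2d$. Squared distances give $\operatorname{rank}\Delta\le2d+2$, because

$$\Delta_{pq}=c_p+c_q-2\langle x_i,x_j\rangle+2\langle y_k,y_l\rangle,\qquad c_p=|x_i|^2-|y_k|^2 .$$

*Table 1. Thresholds for $0<\epsilon<1/2$ and $d\ge2$.*

| Structure matrices in $\mathbb R^d$ | Masks | Threshold |
|---|---|---|
| Inner products | dual | exactly $\epsilon^2/d$ |
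| Inner products | single | in $[\epsilon^2/(2d),\ \epsilon^2/(2d-2)]$ |
| Squared distances | dual | in $[\epsilon^2/(d+1),\ \epsilon^2/d]$ |
| Unsquared distances | dual | $0$ |

## 3. The Construction: Mask Factorization

We convert an edge mask into dual masks while keeping the coupling fixed. Consider any real matrix $M$ with row weights $u\ge0$, column weights $v\ge0$ and an edge mask $\omega$. The *degree* of row $p$ is $\sum_qv_q\omega_{pq}$, and that of column $q$ is $\sum_pu_p\omega_{pq}$. There are three phases.

- **Phase 1 (Degree peeling):** Spend part of both budgets to make all degrees small.
- **Phase 2 (Pivoting):** Choose pivot rows and delete the columns masked in them. Up to a controlled error, each pivot lowers the rank by one.
- **Phase 3 (John peeling):** Spend the rest of the row budget on the remaining rank.

Phase 3 uses the theorem of John (1948) and Kiefer and Wolfowitz (1960): if finitely many vectors $z_p$ span $\mathbb R^r$, there are weights $w_p\ge0$ of total mass $r$ such that $H=\sum_p w_pz_pz_p^\top$ is invertible and $z_p^\top H^{-1}z_p\le1$ for all $p$.

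Let $I$ be finite, let $V\subseteq\mathbb R^I$ have dimension at most $r$, and let $A\subseteq I$. Apply the theorem to the evaluation functionals at the points of $A$, inside their span. By Cauchy–Schwarz, we obtain $w^A\ge0$ supported on $A$ with

$$\|w^A\|_1\le r,\qquad \max_{p\in A}f_p^2\le\sum_pw^A_pf_p^2\quad\text{for all }f\in V. \tag{1}$$

A maximum over the empty set is taken to be zero.

> **Algorithm 1: John Peeling**
>
> **Input:** a space $V$, weights $u$, a time $\theta$.
>
> 1. Start from $\alpha(0)=0$, and write $A(t)=\{p:\alpha_p(t)<u_p\}$.
> 2. For $0\le t\le\theta$, increase $\alpha(t)$ at rate $w^{A(t)}$.
> 3. Return $\alpha=\alpha(\theta)$.

The rate changes at most $|I|$ times. The output satisfies $0\le\alpha\le u$ and $\|\alpha\|_1\le r\theta$.

## 4. Theoretical Analysis

Section 4.1 fixes notation, Section 4.2 states the main theorem, and Section 4.3 derives its upper bounds from three lemmas. The lemmas are proved in Appendix B, and sharpness is proved in Section 5.

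### 4.1. Setup: Weighted Norms and Losses

Write $\|X\|_{u,v}^2=\sum_{p,q}u_pv_qX_{pq}^2$. Call $\rho:[0,\infty)\to[0,\infty)$ *subquadratic* if $\rho(0)=0$, $\rho$ is nondecreasing, and $\rho(t)/t^2$ is nonincreasing for $t>0$. Examples are the squared, absolute, Huber, truncated squared and zero-one losses.

### 4.2. Main Threshold Theorem

**Theorem 4.1** (Price of factorization). *Let $r\ge1$ be an integer with $\operatorname{rank}\Delta\le r$, and let $B>0$.*

1. ***Prescribed budgets.*** *If $\eta\le\epsilon_1\epsilon_2/\lceil r/2\rceil$, then*
$$\mathrm{SRGW}_{\epsilon_1,\epsilon_2}\le(3+2\sqrt2)\,\mathrm{EGW}_\eta .$$
2. ***No loss.*** *If $\eta\le\epsilon_1\epsilon_2/r$, then $\mathrm{SRGW}_{\epsilon_1,\epsilon_2}\le\mathrm{EGW}_\eta$.*
3. ***Free split.*** *If $\eta\le B^2/(2r)$, then $\mathrm{SRGW}_{\epsilon_1,\epsilon_2}\le\mathrm{EGW}_\eta$ for some budgets with $\epsilon_1+\epsilon_2=B$.*
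4. ***Sharpness.*** *Let $d\ge1$, $B<1$ and $\eta>B^2/(4d)$. For every $K$ there are two clouds in $\mathbb R^d$ such that $\mathrm{SRGW}_{\epsilon_1,\epsilon_2}>K\,\mathrm{EGW}_\eta$ whenever $\epsilon_1+\epsilon_2\le B$. This holds for both inner products and squared distances.*

*Parts 2 and 3 remain true with $\rho(|\Delta_{pq}|)$ in place of $\Delta_{pq}^2$, for every subquadratic $\rho$.*

*Remark* 4.2. For $r=2d$, $\epsilon_1=\epsilon_2=\epsilon$ and $B=2\epsilon$, the cutoffs in parts 1, 3 and 4 all equal $\epsilon^2/d$. With a free split, the worst-case ratio therefore jumps from at most one to infinity at that point.

### 4.3. Proof of Theorem 4.1

**Lemma 4.3** (Trimmed John theorem). *Let $\dim V\le r$, and let $\alpha$ be the output of Algorithm 1. For every $f\in V$, every subquadratic $\rho$, and every $0\le\gamma\le u$ with $\|\gamma\|_1\le\theta$,*

$$\sum_p(u_p-\alpha_p)\rho(|f_p|)\le\sum_p(u_p-\gamma_p)\rho(|f_p|).$$

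Here $\gamma$ may depend on $f$ and $\rho$, whereas $\alpha$ does not. The mass $r\theta$ is optimal, even if a constant factor is allowed on the right: take $V=\mathbb R^r$ and $u_p=\theta$ for all $p$.

**Lemma 4.4** (Degree peeling). *Let $h>0$ and $\sum_{p,q}u_pv_q\omega_{pq}\le\epsilon_1\epsilon_2/h$. There are $0\le u'\le u$ and $0\le v'\le v$ with*

$$a:=\epsilon_1-\|u-u'\|_1\ge0,\qquad b:=\epsilon_2-\|v-v'\|_1\ge0,$$

*under which every row of positive weight has degree at most $b/h$, and every column of positive weight has degree at most $a/h$.*

**Lemma 4.5** (Stable pivots). *Let $u>0$, and let $V\subseteq\mathbb R^I$ have dimension $h+s$, where $h,s\ge1$ are integers. Put $\kappa=s/(h+1)$. For every matrix $N$ with rows indexed by $I$, there are a set $S$ of $s$ rows and a matrix $E$ with columns in $V$ such that:*

- *$V_S=\{f\in V:f|_S=0\}$ has dimension $h$;*
- *$E$ agrees with $N$ on the rows in $S$;*
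- *$\|E\|_{u,v}+\|N-E\|_{u,v}\le(\sqrt\kappa+\sqrt{1+\kappa})\,\|N\|_{u,v}$.*

Fix an optimal pair $(T,\omega)$ for $\mathrm{EGW}_\eta$, and set $M=\Delta$ and $u=v=T$.

**(1). Prescribed budgets.** We may assume that $\omega$ is binary. Indeed, for a column $q$, let $0=t_0<\dots<t_J=1$ include all values $\omega_{pq}$. Replace the column by $J$ copies, the $j$-th having weight $v_q(t_j-t_{j-1})$ and mask $\mathbf 1\{\omega_{pq}\ge t_j\}$. The rank, masked mass and cost are unchanged. A column mask on the copies adds up to a column mask on the original matrix.

*Phase 1.* Apply Lemma 4.4 with $h=\lceil r/2\rceil$, and discard rows and columns of weight zero. Let $V$ be the column space of what remains, and put $N_{pq}=(1-\omega_{pq})M_{pq}$. Then $\|N\|_{u',v'}^2\le\mathrm{EGW}_\eta$.

*Phase 2.* If $\dim V\le h$, take $S=\emptyset$ and $E=0$. Otherwise apply Lemma 4.5 with $s=\dim V-h\le h$, so that $\kappa<1$. In both cases $\dim V_S\le h$ and

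$$\|E\|_{u',v'}+\|N-E\|_{u',v'}\le(1+\sqrt2)\,\mathrm{EGW}_\eta^{1/2}. \tag{2}$$

Delete every column that is masked in some row of $S$, and call the new column weights $v''$. The deleted mass is at most $|S|\,b/h\le b$. On a surviving column, $M$, $N$ and $E$ agree on $S$. Hence that column of $M-E$ lies in $V_S$.

*Phase 3.* Run Algorithm 1 on $V_S$ with weights $u'$ and time $a/h$. It removes mass at most $a$ and leaves weights $u''$. For a surviving column $q$, apply Lemma 4.3 with $\gamma_p=u'_p\omega_{pq}$. Since $M=N$ on unmasked entries,

$$\sum_pu''_p(M-E)_{pq}^2\le\sum_pu'_p(1-\omega_{pq})(M-E)_{pq}^2\le\sum_pu'_p(N-E)_{pq}^2 .$$

Summing over $q$ and using the triangle inequality gives

$$\|M\|_{u'',v''}\le\|N-E\|_{u',v'}+\|E\|_{u',v'} .$$

The masks $u-u''$ and $v-v''$ respect the budgets, so (2) proves part 1.

**(2). No loss.** Apply Lemma 4.4 with $h=r$. Run Algorithm 1 on the column space of $M$ with weights $u'$ and time $a/r$, which removes mass at most $a$. For each column $q$ of positive weight, apply Lemma 4.3 with $\gamma_p=u'_p\omega_{pq}$. Summing with weights $v'_q$ proves part 2 for every subquadratic loss.

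**(3). Free split.** Let $\varphi(\theta)$ be the total weight of the rows of degree greater than $\theta$. Then

$$\int_0^{B/r}\varphi(\theta)\,d\theta\le\eta\le\frac{B^2}{2r}=\int_0^{B/r}(B-r\theta)\,d\theta .$$

Hence $\varphi(\theta)\le B-r\theta$ for some $\theta\in[0,B/r]$. Delete those rows, using budget $\epsilon_1=B-r\theta$. Run Algorithm 1 on the row space of $M$ with weights $v$ and time $\theta$, using budget $\epsilon_2=r\theta$. For each remaining row $p$, apply Lemma 4.3 with $\gamma_q=v_q\omega_{pq}$, and sum. This proves part 3, again for every subquadratic loss. $\square$

## 5. Extremal Instances

A lower bound must allow the solver to change the coupling. The following lemma handles all couplings at once.

**Lemma 5.1.** *Let $\mu$ be uniform, and let $\pi$ permute a set $H\subseteq[n]$. Suppose that $|C_{i\pi(i)}-D_{kl}|\ge g>0$ for all $i\in H$ and all $k,l$. If $\epsilon_1+\epsilon_2\le B$, then*

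$$\mathrm{SRGW}_{\epsilon_1,\epsilon_2}\ge g^2(|H|-Bn)/n^2 .$$

*Proof.* Write the source marginals of $T-\alpha$ and $T-\beta$ as $(1-a_i)/n$ and $(1-b_i)/n$. Then $a_i,b_i\in[0,1]$ and $\sum_i(a_i+b_i)\le Bn$. The source pairs $(i,\pi(i))$ alone contribute at least

$$\frac{g^2}{n^2}\sum_{i\in H}(1-a_i)(1-b_{\pi(i)})\ge\frac{g^2}{n^2}\sum_{i\in H}(1-a_i-b_{\pi(i)})\ge\frac{g^2(|H|-Bn)}{n^2}.\qquad\square$$

### 5.1. Reflected Staircases: Proof of Theorem 4.1(4)

**Setup.** Choose an even $L$ and an integer $n$ with

$$B<\frac{2dL}{n}\le1,\qquad \frac{dL(L+1)}{n^2}\le\eta .$$

This is possible because $\eta>B^2/(4d)$: take $L$ large and $2dL/n$ slightly above $B$.

Let $0<\delta<1$. For each axis $c\in[d]$ and level $s\in[L]$, the source contains $\delta^se_c$ and $2\delta^se_c$. The target contains their partners $\delta^se_c$ and $-2\delta^se_c$. The other $n-2dL$ points of each cloud lie at the origin. All weights are uniform.

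**Edge mask.** Match every point to its partner. The only distorted pairs consist of a fixed point and a reflected point on the same axis. At levels $s,t$ the distortion is $4\delta^{s+t}$ for inner products and $8\delta^{s+t}$ for squared distances. Mask the $dL(L+1)$ ordered pairs of this kind with $s+t\le L+1$. This gives

$$\mathrm{EGW}_\eta\le64\,\delta^{2L+4}.$$

**Dual masks.** Let $\pi$ exchange the source points $\delta^se_c$ and $2\delta^{L+1-s}e_c$, so that $|H|=2dL>Bn$. All matrix entries are polynomials in $\delta$.

For inner products, the coefficient of $\delta^{L+1}$ equals $2$ in $C_{i\pi(i)}$, and lies in $\{0,1,-2,4\}$ in every $D_{kl}$. For squared distances these coefficients are multiplied by $-2$, since $L+1$ is odd and squared norms contribute only even powers.

Thus each of the finitely many polynomials $C_{i\pi(i)}-D_{kl}$ has a nonzero term of degree at most $L+1$. For small $\delta$, all of them have absolute value at least $c_0\delta^{L+1}$, with $c_0>0$ independent of $\delta$. Lemma 5.1 gives

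$$\mathrm{SRGW}_{\epsilon_1,\epsilon_2}\ge c_0^2\,\frac{2dL-Bn}{n^2}\,\delta^{2L+2}.$$

Letting $\delta\to0$ completes the proof. $\square$

### 5.2. Unsquared Distances in the Plane

Low dimension does not suffice without low rank. Let $n$ be even and $\Lambda\ge4$. Take source points $(s\Lambda,\pm1)$ and target points $(s\Lambda,\pm2)$ for $s\in[n/2]$, with uniform weights and ordinary Euclidean distances.

Source points with the same $s$ are at distance $2$, while every target distance is $0$ or at least $4$. Lemma 5.1 gives $\mathrm{SRGW}_{\epsilon_1,\epsilon_2}\ge4(1-B)/n$. Under the natural matching, all other pairs have distortion at most $8/\Lambda$, so $\mathrm{EGW}_{1/n}\le64/\Lambda^2$. Letting $\Lambda\to\infty$ shows that the threshold is at most $1/n$ for every even $n$, and hence is zero.

## 6. Conclusion

For inner products in $\mathbb R^d$, two masks of budget $\epsilon<1/2$ can replace an arbitrary edge mask of budget $\epsilon^2/d$, and no larger one. Factorization thus costs a factor $d$ and a square in the budget, but only a constant in the objective. These statements concern optimal values, and we make no claim about the output of a local solver.

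Three questions remain open:

- Can $3+2\sqrt2$ be replaced by one?
- Where in $[\epsilon^2/(d+1),\epsilon^2/d]$ is the threshold for squared distances?
- What is the threshold for $\epsilon\ge1/2$, where parts 1–3 still hold but our counterexamples do not apply?

## A. Related Work

**Discarding points or pairs.** Partial GW discards points (Chapel et al., 2020), and Gong et al. (2025) analyze it under point contamination. Discarding a small set of pairs is the idea behind the Eurandom distance of Greven et al. (2009), of which EGW is a trimmed-sum analogue. For exact Euclidean distances, Benjamini and Tzalik (2022) pass from agreement on most pairs to an isometry on most points.

**Sparse low-rank matrices.** Very sparse low-rank matrices contain large zero submatrices (Gavinsky and Lovett, 2014; Sudakov and Tomon, 2023). Removing high-degree rows and then the neighborhoods of pivots is the standard argument in that noiseless setting, and Phases 1 and 2 build on it. Lovett's (2016) conjecture on zero submatrices concerns budgets close to one (see Hunter et al., 2024), and we do not address it.

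**Stable versions.** Quantitative separation of sparse from low-rank matrices usually assumes incoherence (Chandrasekaran et al., 2011). Without it, Kelner et al. (2023, Lemma 13) localize the large entries at a logarithmic loss in budget. Musco et al. (2021) reweight leverage scores and obtain, in our notation, the factor $1/(1-\delta)$ by deleting whole rows of mass $r\theta/\delta$. With the fractional masks that SRGW allows, Lemma 4.3 achieves factor one at the optimal mass $r\theta$, for all subquadratic losses simultaneously.

**Peeling and volume sampling.** Repeated removal of coresets is a known way to tolerate outliers (Agarwal et al., 2008), and Algorithm 1 is a continuous version using John weights. The trimmed John ellipsoids of Mahpud et al. (2026) give a different guarantee, containment of most points. The sampling law and minor-summation technique in Lemma 4.5 come from volume sampling (Deshpande et al., 2006). Related formulas for minimum-norm interpolation appear in Dereziński et al. (2020).

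## B. Missing Proofs

*Proof of Lemma 4.3.* Put $g_p=\rho(|f_p|)$ and $\lambda=\max_{p\in A(\theta)}g_p$. We first show that

$$\sum_p\alpha_p\min(g_p,\lambda)\ge\theta\lambda . \tag{3}$$

We may assume $\lambda>0$. Fix $t\le\theta$ and let $z=\max_{p\in A(t)}|f_p|$. Since $A(t)\supseteq A(\theta)$, we have $z>0$ and $\rho(z)\ge\lambda$. For $p\in A(t)$, subquadraticity gives $g_p\ge\rho(z)f_p^2/z^2$, and therefore $\min(g_p,\lambda)\ge\lambda f_p^2/z^2$. By (1),

$$\sum_pw^{A(t)}_p\min(g_p,\lambda)\ge\lambda .$$

Integrating over $t$ gives (3).

If $g_p>\lambda$, then $p\notin A(\theta)$, so $\alpha_p=u_p\ge\gamma_p$. Hence

$$\sum_p\gamma_pg_p\le\theta\lambda+\sum_p\gamma_p(g_p-\lambda)_+\le\sum_p\alpha_p\min(g_p,\lambda)+\sum_p\alpha_p(g_p-\lambda)_+=\sum_p\alpha_pg_p .$$

Subtracting from $\sum_pu_pg_p$ proves the lemma. $\square$

*Proof of Lemma 4.4.* Consider all $0\le u'\le u$ and $0\le v'\le v$ with $a,b\ge0$ and

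$$\sum_{p,q}u'_pv'_q\omega_{pq}\le ab/h. \tag{4}$$

This set is compact and contains $(u,v)$. Choose a member that minimizes $a+b$.

Suppose that $u'_p>0$ and that row $p$ has degree greater than $b/h$. The left side of (4) is then positive, so $a>0$. Lowering $u'_p$ by a small $t>0$ reduces the left side by more than $tb/h$, and the right side by exactly $tb/h$. This contradicts minimality. The argument for columns is the same. $\square$

*Proof of Lemma 4.5.* Multiplying row $p$ by $\sqrt{u_p}$, we may assume $u\equiv1$. Let $P$ be the orthogonal projection onto $V$. Let $e_s(X)$ denote the sum of the principal $s\times s$ minors of $X$. It is invariant under orthogonal conjugation, so $Z:=e_s(P)=\binom{h+s}{s}$.

Sample $S$ with probability $\det P_{SS}/Z$. Then $P_{SS}$ is invertible. For $y\in\mathbb R^I$, the vector

$$\hat y=P_{\cdot S}P_{SS}^{-1}y_S$$

lies in $V$ and agrees with $y$ on $S$. In particular, restriction maps $V$ onto $\mathbb R^S$, so $\dim V_S=h$. Moreover,

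$$|\hat y|^2=y_S^\top P_{SS}^{-1}y_S,\qquad\langle y,\hat y\rangle=(Py)_S^\top P_{SS}^{-1}y_S .$$

Let $W=\sum_{|S|=s}\operatorname{adj}(P_{SS})$, with each adjugate padded by zeros. The matrix determinant lemma gives $y^\top Wy=e_s(P+yy^\top)-e_s(P)$. Evaluating the right side in an eigenbasis of $P$ shows that

$$W=\binom{h+s-1}{s-1}P+\binom{h+s}{s-1}(\mathrm{Id}-P).$$

Every adjugate in the sum is positive semidefinite, so

$$\mathbb E|\hat y|^2\le\frac{y^\top Wy}{Z}\le\frac1Z\binom{h+s}{s-1}|y|^2=\kappa|y|^2 .$$

The vector $(Py)_S$ always lies in the range of $P_{S\cdot}P_{S\cdot}^\top=P_{SS}$. If $P_{SS}$ is singular, its adjugate annihilates this range. Singular sets therefore contribute nothing to $(Py)^\top Wy$, and

$$\mathbb E\langle y,\hat y\rangle=(Py)^\top Wy/Z\ge0 .$$

It follows that $\mathbb E|y-\hat y|^2\le(1+\kappa)|y|^2$.

Form $E$ by applying $y\mapsto\hat y$ to each column of $N$. Summing with weights $v_q$ and using Jensen's inequality gives

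$$\mathbb E\big(\|E\|_{u,v}+\|N-E\|_{u,v}\big)\le(\sqrt\kappa+\sqrt{1+\kappa})\|N\|_{u,v}.$$

Some $S$ does at least as well as the average. $\square$

## C. Further Theoretical Properties

**The value of the second mask.** For inner products in high dimension, a single mask reaches about half of the dual-mask threshold.

**Proposition C.1.** *If $C,D$ are symmetric, $\operatorname{rank}\Delta\le r$ and $\eta\le\epsilon^2/r$, then $\mathrm{PGW}_\epsilon\le\mathrm{EGW}_\eta$. The same comparison holds for each fixed coupling. Conversely, let $d\ge2$, $\epsilon<1$ and $\eta>\epsilon^2/(2d-2)$. Then there are inner-product matrices in $\mathbb R^d$ with $\mathrm{EGW}_\eta=0<\mathrm{PGW}_\epsilon$.*

*Proof.* Fix $(T,\omega)$ and symmetrize $\omega$, which changes neither its mass nor its cost. Among all $0\le u\le T$ with

$$a:=\epsilon-\|T-u\|_1\ge0,\qquad\sum_{p,q}u_pu_q\omega_{pq}\le a^2/r,$$

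choose one that minimizes $a$. Suppose a point $p$ of positive weight has degree $\deg(p)>a/r$. Then $a>0$. Lowering $u_p$ by $t$ changes the two sides of the last inequality by $-2t\deg(p)+O(t^2)$ and $-2ta/r+O(t^2)$, which contradicts minimality.

Run Algorithm 1 on the column space of $\Delta$ with weights $u$ and time $a/r$. Its output has mass at most $a$, and Lemma 4.3 gives

$$\|\Delta\|_{u-\alpha,u-\alpha}^2\le\|\Delta\|_{u-\alpha,u}^2\le\sum_{p,q}\Delta_{pq}^2(1-\omega_{pq})T_pT_q .$$

For the converse, choose $L,n$ with $\epsilon<(2d-2)L/n\le1$ and $(2d-2)L^2/n^2\le\eta$. Take $2d-2$ disjoint groups of $L$ indices in $[n]$, and use uniform weights. Put $x_i=(2i,\xi_i)$ and $y_i=(2i,\zeta_i)$ in $\mathbb R\times\mathbb R^{d-1}$. For $c\le d-1$, set $\xi_i=e_c$ on group $c$ and $\zeta_i=e_c$ on group $d-1+c$. All other $\xi_i,\zeta_i$ are zero.

The identity coupling distorts only pairs within a group, so $\mathrm{EGW}_\eta=0$. On the other hand, $C_{ii}=D_{kk}$ only if $i=k$ and this index lies in no group. A partial coupling of zero cost therefore has mass less than $1-\epsilon$. $\square$

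**Arbitrarily corrupted edges.** Corrupting entries destroys low rank. Our results still apply to the clean matrices, and they certify the coupling computed from the corrupted ones.

**Corollary C.2.** *Let $C,D$ be symmetric with $\operatorname{rank}\Delta\le r$. Let $\widetilde C,\widetilde D$ be any matrices with*

$$\sum_{\widetilde C_{ij}\ne C_{ij}}\mu_i\mu_j+\sum_{\widetilde D_{kl}\ne D_{kl}}\nu_k\nu_l\le\eta,$$

*and let $\widehat T$ be optimal for $\mathrm{EGW}_\eta(\widetilde C,\widetilde D)$. Then some $0\le\alpha\le\widehat T$ of mass at most $\sqrt{2r\eta}$ satisfies*

$$\|\Delta\|^2_{\widehat T-\alpha,\widehat T-\alpha}\le\mathrm{GW}(C,D).$$

*Proof.* Under every coupling, the corrupted interactions have mass at most $\eta$. Hence $\mathrm{EGW}_\eta(\widetilde C,\widetilde D)\le\mathrm{GW}(C,D)$. Enlarge the optimal mask of $\widehat T$ to cover all corrupted interactions. The new mask has mass at most $2\eta$, and its cost on the clean matrices is at most $\mathrm{GW}(C,D)$. Apply Proposition C.1 to this coupling. $\square$

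**Losses that grow faster than the square.** For the loss $|\Delta_{pq}|^\tau$ with fixed $\tau>2$, the edge budget that allows a dimension-free factor drops to order $\epsilon^2d^{-\tau/2}$.

**Proposition C.3.** *Use this loss in both costs, and let $\epsilon>0$. If $\operatorname{rank}\Delta\le r$ and $0<\eta\le\epsilon^2/(2r)$, then*

$$\mathrm{SRGW}_{\epsilon,\epsilon}\le\big(1+(2r)^{\tau/2}\eta/\epsilon^2\big)\,\mathrm{EGW}_\eta .$$

*If $\epsilon\le1/4$ and $\eta=16\epsilon^2/L$ for a positive integer $L$, there are inner-product matrices in $\mathbb R^d$ with*

$$\mathrm{SRGW}_{\epsilon,\epsilon}\ge\eta/2,\qquad\mathrm{EGW}_\eta\le16\epsilon^2(\tau/d)^{\tau/2}.$$

*Proof.* Fix an optimal $(T,\omega)$ and put $u=T$. Delete the columns of degree greater than $\theta=\eta/\epsilon$, whose mass is at most $\epsilon$. Run Algorithm 1 on the column space for time $t=\epsilon/r\ge2\theta$.

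Let $f$ be a surviving column $q$, and put

$$\gamma_p=u_p\omega_{pq},\qquad F=\sum_p(u_p-\gamma_p)|f_p|^\tau,\qquad z=\max_{p\in A(t)}|f_p| .$$

Inequality (3) for the squared loss gives

$$\sum_p(\alpha_p-\gamma_p)_+f_p^2\ge\sum_p(\alpha_p-\gamma_p)\min(f_p^2,z^2)\ge(t-\theta)z^2\ge tz^2/2 .$$

The weights $(\alpha-\gamma)_+$ are at most $u-\gamma$ and have mass at most $\epsilon$. Hölder's inequality therefore gives $F\ge\epsilon(2r)^{-\tau/2}z^\tau$. Consequently

$$\sum_p(u_p-\alpha_p)|f_p|^\tau\le\sum_{p\in A(t)}u_p|f_p|^\tau\le F+\theta z^\tau\le\big(1+(2r)^{\tau/2}\eta/\epsilon^2\big)F .$$

Summing over columns proves the upper bound.

For the lower bound, let the target be a single point at the origin. Give weight $w=4\epsilon/L$ to each of $L$ unit vectors in the source, and put the remaining mass at the origin.

Independent uniform unit vectors satisfy $\mathbb E|\langle x,x'\rangle|^\tau=\mathbb E|G_1|^\tau/\mathbb E|G|^\tau\le(\tau/d)^{\tau/2}$, where $G$ is standard Gaussian in $\mathbb R^d$. Masking the $L$ diagonal entries uses budget $Lw^2=\eta$, so some choice of the vectors gives the stated bound on $\mathrm{EGW}_\eta$. Under dual masks, those entries alone cost

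$$\sum_{i\le L}(w-\alpha_i)(w-\beta_i)\ge w(4\epsilon-2\epsilon)=\eta/2 .\qquad\square$$
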